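\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[left=2.6cm,right=2.6cm,top=2.7cm,bottom=2.7cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\eps}{\varepsilon}
\newcommand{\mR}{\mathbb{R}}
\newcommand{\mC}{\mathbb{C}}
\newcommand{\cN}{\mathcal N}
\newcommand{\cC}{\mathcal C}
\newcommand{\cU}{\mathcal U}
\newcommand{\cR}{\mathcal R}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\re}{\operatorname{Re}}

\title[Cost of fast controls for a nonlinear KdV system]{The cost of fast controls of a nonlinear KdV system: lower bounds for all lengths and optimal bounds for lengths below $2\pi$}
\author{Claude}
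\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider the nonlinear KdV equation on $(0,L)$ with homogeneous Dirichlet conditions and a right Neumann control. For every $L>0$ and every profile $\varphi$ of unit $L^2$-norm, we show that steering $\eps\varphi$ to $0$ in a small time $T$ costs at least $\min\{\eps e^{c/T^{1/2}},c/T\}$, uniformly for bounded $\eps$, with $c>0$ depending on $\varphi$. For $L<2\pi$, we prove an upper bound of the same form, valid in particular on a ball that does not depend on $T$. For these lengths, the cost for a fixed nonzero null-controllable datum is thus exactly of order $1/T$. For the linearized system, in contrast, we show that every nonzero datum has an exponentially large cost. The proofs use the Miura transformation and the Lax pair. The upper bound $C/T$ is left open for $L>2\pi$.
\end{abstract}

\maketitle

\tableofcontents

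\section{Introduction}

This paper is concerned with the size of the right Neumann controls that bring a solution of the nonlinear Korteweg--de Vries (KdV) equation to rest in a short time. For $L>0$ and $T>0$, the control system is
\begin{equation}\label{sys-NL}
\left\{\begin{array}{cl}
y_t+y_x+y_{xxx}+yy_x=0 & \mbox{ in } (0,T)\times(0,L),\\[4pt]
y(\cdot,0)=y(\cdot,L)=0 & \mbox{ in } (0,T),\\[4pt]
y_x(\cdot,L)=u & \mbox{ in } (0,T),\\[4pt]
y(0,\cdot)=y_0 & \mbox{ in } (0,L),
\end{array}\right.
\end{equation}
with a real initial datum $y_0\in L^2(0,L)$ and a real control $u\in L^2(0,T)$. The \emph{linearized system} is \eqref{sys-NL} without the term $yy_x$. We write $\|\cdot\|$ for the norm of $L^2(0,L)$. Both systems are well-posed in the space
$$
X_T=C([0,T];L^2(0,L))\cap L^2((0,T);H^1_0(0,L)),
$$
normed by $\|y\|_{X_T}=\sup_t\|y(t,\cdot)\|+\|y_x\|_{L^2((0,T)\times(0,L))}$. The cost of $y_0$ in time $T$ is
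$$
\cC(T,y_0)=\inf\Big\{\|u\|_{L^2(0,T)};\ \mbox{the solution of \eqref{sys-NL} satisfies } y(T,\cdot)=0\Big\}\in[0,+\infty].
$$

Rosier \cite{Rosier97} showed that the linearized system is exactly controllable if and only if $L$ is outside the set of critical lengths
$$
\cN=\Big\{2\pi\sqrt{(j^2+jl+l^2)/3};\ j,l\in\mathbb N_*\Big\},
$$
whose smallest element is $2\pi$. He deduced the local controllability of \eqref{sys-NL} for $L\notin\cN$. We refer to \cite{Cerpa14,CKN24,ZL26} for later developments, and to \cite{Lissy14,KX21,Loyola26} for cost estimates for linear KdV systems.

The cost of fast controls for $L\notin\cN$ was obtained by Nguyen \cite{Ng26}. For the linearized system, he proved that every $y_0$ can be steered to $0$ at a cost at most $Ce^{c/T^{1/2}}\|y_0\|$, and that a lower bound of this form holds for one particular datum. The upper bound was found independently by Niu and Xiang \cite{NX26}. In \cite[Theorem 1.2]{Ng26}, both bounds are transferred to \eqref{sys-NL} by perturbation. The data must then be smaller than a threshold that depends on $T$, and the lower bound concerns small controls and the multiples of one function. These results therefore give no information on $\cC(T,y_0)$ as $T\to0$ for a fixed $y_0\ne0$. We show that the exponential law breaks down in this regime when $L<2\pi$, and we find the law that replaces it.

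For $q\in L^2(0,L)$, let $\lambda_1(q)$ be the first Dirichlet eigenvalue of $-\partial_x^2+q$ on $(0,L)$. Set
$$
\Omega=\Big\{y\in L^2(0,L);\ \lambda_1(-y/6)>1/4\Big\}.
$$
This set is open and convex, and it contains $0$ if and only if $L<2\pi$. Zhuo and Liu \cite{ZL26} proved that no control can make an eigenvalue of $-\partial_x^2-y/6$ cross $1/4$ (see Lemma~\ref{lem-inv}). Hence, when $L<2\pi$, the cost is infinite outside $\Omega$. For $\varphi\in L^2(0,L)\setminus\{0\}$, set
$$
\ell(\varphi)=\max_{x\in\supp\varphi}\min\{x,L-x\}\in(0,L/2].
$$

\medskip
Our main result is the following.

\begin{theorem}\label{thm-NL}
There is a universal constant $c_0>0$ such that the following two assertions hold.
\begin{itemize}
\item[a)] Assume that $0<L<2\pi$. Let $\cU$ be a bounded closed convex subset of $L^2(0,L)$ contained in $\Omega$, for example a small closed ball centered at $0$. There exist $T_0,c_1>0$, depending only on $L$ and $\cU$, such that
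\begin{equation}\label{upper}
\cC(T,y_0)\le\min\left\{e^{c_1/T^{1/2}}\|y_0\|,\ \frac{34L^{3/2}}{T}\right\}\quad\mbox{ for } y_0\in\cU,\ 0<T<T_0.
\end{equation}
\item[b)] Let $L>0$, $M>0$, and $\varphi\in L^2(0,L)$ with $\|\varphi\|=1$, and put $\ell=\ell(\varphi)$. There exists $T_0>0$, depending only on $L$, $M$, and $\varphi$, such that
\begin{equation}\label{lower}
\cC(T,\eps\varphi)\ge\min\left\{e^{c_0\ell^{3/2}/T^{1/2}}\,\eps,\ \frac{c_0\ell^{3/2}}{T}\right\}\quad\mbox{ for } 0<\eps\le M,\ 0<T<T_0.
\end{equation}
\end{itemize}
\end{theorem}

Compared with \cite[Theorem 1.2]{Ng26}, Assertion a) removes, for $L<2\pi$, the dependence on $T$ of the set of data, and it lowers the cost from exponential to $1/T$. Assertion b) holds for every length and every profile, without any smallness of the datum or of the control. Taking for $\cU$ the segment $[0,y_0]$, we obtain matching bounds at all amplitudes.

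\begin{corollary}\label{cor}
Assume that $0<L<2\pi$ and $y_0\in\Omega\setminus\{0\}$. There exist $T_0,c_1,c_2>0$, depending only on $L$ and $y_0$, such that, for $0<T<T_0$ and $0<\eps\le1$,
$$
\min\Big\{\eps e^{c_2/T^{1/2}},\frac{c_2}{T}\Big\}\le\cC(T,\eps y_0)\le\min\Big\{\eps e^{c_1/T^{1/2}},\frac{c_1}{T}\Big\}
$$
and
$$
c_0\,\ell(y_0)^{3/2}\le T\,\cC(T,y_0)\le34L^{3/2}.
$$
\end{corollary}

The constants in the last display do not depend on the amplitude of $y_0$. The gain from $e^{c/T^{1/2}}$ to $1/T$ is entirely due to the nonlinearity, as our second result shows. It extends the lower bound of \cite[Theorem 1.1]{Ng26} from one datum to all data.

\begin{theorem}\label{thm-LN}
Let $L>0$ and $y_0\in L^2(0,L)\setminus\{0\}$. There exists $T_0>0$, depending only on $L$ and $y_0$, such that for $0<T<T_0$ every control $u$ steering the linearized system from $y_0$ to $0$ in time $T$ satisfies
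$$
\|u\|_{L^2(0,T)}\ge e^{c_0\ell(y_0)^{3/2}/T^{1/2}}\|y_0\|.
$$
\end{theorem}

Assertion a) of Theorem~\ref{thm-NL} does not extend to a neighborhood of $0$ when $L$ is a multiple of $2\pi$, by \cite[Theorem 1.1]{ZL26}. For the other lengths $L>2\pi$, we do not know whether the bound $C/T$ holds; see Remark~\ref{rem-large}.

\medskip
We now describe the ideas of the proofs. For the upper bound, we apply a constant control of size $T^{-3/2}$. It supports a steady state of height of order $1/T$, with a boundary layer at each end. In the variable given by the Miura transformation \cite{Miura68}, the difference between the solution and this steady state obeys an exact dissipation identity, whatever its size (Lemma~\ref{lem-id}). The solution therefore comes exponentially close to the steady state before time $T/3$. The system is invariant under $(t,x)\mapsto(T-t,L-x)$, so the same mechanism leads from a neighborhood of the steady state to the target. The two pieces are joined using Russell's principle that forward and backward stability imply controllability \cite{Russell78}.

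Passing through a large state is the idea of Coron's return method \cite{Coron07}; for the Burgers equation, see \cite{GG07,Marbach14}. Weighted estimates in the Miura variable were used for the stability of solitons on the line in \cite{MV03,BK15}. For a linear KdV system with a leftward transport, Loyola \cite{Loyola26} derives the cost from a dissipation estimate.

For the lower bound, we use the Lax pair \cite{Lax68} with a complex spectral parameter $\kappa$ of size $T^{-1/2}$. Suppose that the solution vanishes at time $T$ and that its $L^2$-norm stays below a small multiple of $1/T$. We carry the exponentials $e^{\pm\kappa x}$ from time $T$ back to time $0$ and show that they grow only at a small exponential rate. Their product is an entire function of $\kappa$, and it approximates the diagonal Green function associated with $y_0$. Cauchy's theorem then forces a Gaussian average of $y_0$ to be small. The diagonal Green function is a central tool in the work of Killip and Vi\c{s}an \cite{KV19}. A backward solution of the Lax pair, for one value of the spectral parameter and for small controls, is used in \cite{ZL26} at critical lengths.

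\medskip
Section~\ref{sect-Pre} gathers preliminary facts. Assertion a) of Theorem~\ref{thm-NL} is proved in Section~\ref{sect-upper}. Assertion b) and Theorem~\ref{thm-LN} are proved in Section~\ref{sect-lower}, with the help of an elementary estimate established in the appendix.

\section{Preliminaries}\label{sect-Pre}

It is convenient to work with $q=-y/6$, which satisfies
\begin{equation}\label{eq-q}
q_t+q_x+q_{xxx}-6qq_x=0.
\end{equation}
Put $(\cR g)(x)=g(L-x)$. Let $Q\in C^\infty([0,L])$ be a time-independent solution of \eqref{eq-q} with $Q(0)=0$ and $\cR Q=Q$; the choice $Q=0$ is allowed. For $\sigma\in\{0,1\}$, consider
\begin{equation}\label{sys-p}
\left\{\begin{array}{cl}
p_t+p_x+p_{xxx}-6(Qp)_x-6\sigma pp_x=f & \mbox{ in } (0,T)\times(0,L),\\[4pt]
p(\cdot,0)=p(\cdot,L)=0,\quad p_x(\cdot,L)=v & \mbox{ in } (0,T),\\[4pt]
p(0,\cdot)=p_0 & \mbox{ in } (0,L),
\end{array}\right.
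\end{equation}
where $f=0$ if $\sigma=1$. If $\sigma=1$, then $y=-6(Q+p)$ solves \eqref{sys-NL} with $u=-6(Q'(L)+v)$. If $\sigma=0$, then \eqref{sys-p} is the linearization at $Q$. We abbreviate $L^1((0,T);L^2(0,L))$ as $L^1L^2$.

The following facts are standard; see \cite{Rosier97,BSZ03}. For $\sigma=1$, the local theory applies to $Q+p$, and solutions are global by \eqref{energy} below. For $\sigma=0$, $(Qp)_x$ is a lower order term.

\begin{lemma}\label{lem-WP}
For $p_0\in L^2(0,L)$, $v\in L^2(0,T)$, and $f\in L^1L^2$, system \eqref{sys-p} has a unique solution $p\in X_T$. The pair $(p,p_x(\cdot,0))\in X_T\times L^2(0,T)$ depends continuously on the data. If $f=0$, $p_0\in C_c^\infty(0,L)$, and $v\in C_c^\infty(0,T)$, then $p\in C^\infty([0,T]\times[0,L])$. If $Q=0$, $\sigma=0$, and $T\le1$, then
\begin{equation}\label{lin-est}
\|p\|_{X_T}+\|p_x(\cdot,0)\|_{L^2(0,T)}\le C_L\big(\|p_0\|+\|v\|_{L^2(0,T)}+\|f\|_{L^1L^2}\big).
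\end{equation}
\end{lemma}

We record three consequences for $f=0$. Each is checked for smooth solutions and extended by density. First, solutions of \eqref{sys-NL} satisfy
\begin{equation}\label{energy}
\|y(t,\cdot)\|^2+\int_0^t y_x(s,0)^2\,ds=\|y_0\|^2+\int_0^t u(s)^2\,ds.
\end{equation}
Second, multiplying \eqref{sys-p} by $2xp$ gives
$$
\frac{d}{dt}\int_0^L xp^2+3\int_0^L p_x^2=\int_0^L(1+6xQ'-6Q)p^2-4\sigma\int_0^L p^3+Lv^2.
$$
Since $|\int p^3|\le L^{1/2}\|p\|^2\|p_x\|$, we get, for $T\le1$ and $N=\sup_t\|p(t,\cdot)\|$,
\begin{equation}\label{kato}
\int_0^T\|p_x(t,\cdot)\|^2\,dt\le C_L\big(1+\|Q\|_{C^1}+\sigma N^2\big)N^2+L\|v\|_{L^2(0,T)}^2.
\end{equation}
Third, $p(T-t,L-x)$ is the solution of \eqref{sys-p} with initial datum $\cR p(T,\cdot)$ and control $-p_x(T-t,0)$. We call it the \emph{reflected solution}.

We next recall the Lax pair \cite{Lax68}. Let $q$ be a smooth solution of \eqref{eq-q} on $[0,T]\times[0,L]$, let $\kappa\in\mC$, and consider
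\begin{align}
\psi_{xx}&=(q+\kappa^2)\psi,\label{lax-x}\\
\psi_t&=(2q-4\kappa^2-1)\psi_x-q_x\psi.\label{lax-t}
\end{align}
If a smooth function $\psi$ solves \eqref{lax-x} for all $t$, then differentiation and \eqref{eq-q} show that
\begin{equation}\label{zeta}
\zeta:=\psi_t-(2q-4\kappa^2-1)\psi_x+q_x\psi\quad\mbox{ also solves \eqref{lax-x}.}
\end{equation}
The conditions $\zeta(t,0)=\zeta_x(t,0)=0$ form a linear differential system for $(\psi,\psi_x)(t,0)$, whose matrix has zero trace and is polynomial in $\kappa$. Hence each value of $(\psi,\psi_x)(T,0)$ determines a unique solution of \eqref{lax-x}--\eqref{lax-t}. This solution is entire in $\kappa$ if its value at $(T,0)$ is. The Wronskian of two solutions depends neither on $x$ nor on $t$.

For $q\in L^2(0,L)$, denote by $\psi_q$ the solution of
$$
\psi_q''=(q-1/4)\psi_q,\qquad\psi_q(0)=0,\qquad\psi_q'(0)=1.
$$
By Sturm's theorem, $\lambda_1(q)>1/4$ if and only if $\psi_q>0$ on $(0,L]$. By the Arzel\`a--Ascoli theorem, $q\mapsto\psi_q$ sends weakly convergent sequences of $L^2(0,L)$ to convergent sequences of $C^1([0,L])$. The invariance in the next lemma is due to Zhuo and Liu \cite[Lemma 3.1]{ZL26}. We include a proof because we also need \eqref{psi-t}.

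\begin{lemma}\label{lem-inv}
Let $y$ solve \eqref{sys-NL}. If $y(t,\cdot)\in\Omega$ for one $t\in[0,T]$, then this holds for all $t\in[0,T]$. If $y$ is smooth and $q=-y/6$, then $\psi(t,\cdot)=\psi_{q(t,\cdot)}$ satisfies
\begin{equation}\label{psi-t}
\psi_t=2q\psi_x-\big(q_x+q_x(t,0)\big)\psi.
\end{equation}
\end{lemma}

\begin{proof}
Assume that $y$ is smooth, and take $\kappa^2=-1/4$ in \eqref{zeta}. Then $\zeta(t,0)=0$ and $\zeta_x(t,0)=-q_x(t,0)$. So $\zeta=-q_x(t,0)\psi$, which is \eqref{psi-t}. At $x=L$ this gives
$$
\psi(t,L)=\psi(0,L)\exp\Big(-\int_0^t\big(q_x(s,L)+q_x(s,0)\big)\,ds\Big),
$$
and this formula extends to all solutions by density. Thus $1/4$ is a Dirichlet eigenvalue of $-\partial_x^2+q(t,\cdot)$ either for all $t$ or for no $t$. The conclusion follows from the continuity of $t\mapsto\lambda_1(q(t,\cdot))$.
\end{proof}

The next lemma is the usual fixed point argument, with attention paid to the constants.

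\begin{lemma}\label{lem-fix}
Let $T\le1$ and $B\ge1$. Assume that there is a linear map $(p_0,p_T,f)\mapsto v$, defined on $L^2(0,L)^2\times L^1L^2$, such that the solution of \eqref{sys-p} with $\sigma=0$ satisfies $p(T,\cdot)=p_T$ and
$$
\|p\|_{X_T}+\|v\|_{L^2(0,T)}\le B\big(\|p_0\|+\|p_T\|+\|f\|_{L^1L^2}\big).
$$
There is $c_L>0$, depending only on $L$, such that if $\|p_0\|+\|p_T\|\le c_LB^{-2}$, then system \eqref{sys-p} with $\sigma=1$ can be steered from $p_0$ to $p_T$ by a control $v$ with $\|v\|_{L^2(0,T)}\le2B(\|p_0\|+\|p_T\|)$.
\end{lemma}

\begin{proof}
Since $\|z\|_{L^\infty(0,L)}\le L^{1/2}\|z_x\|$ on $H_0^1(0,L)$, we have $\|3(z\tilde z)_x\|_{L^1L^2}\le C_L\|z\|_{X_T}\|\tilde z\|_{X_T}$. Put $r=2B(\|p_0\|+\|p_T\|)$. To $z\in X_T$ with $\|z\|_{X_T}\le r$, associate the pair $(p,v)$ given by the assumption for $f=6zz_x$. Then $\|p\|_{X_T}+\|v\|_{L^2(0,T)}\le r/2+C_LBr^2$, and $z\mapsto p$ is Lipschitz with constant $2C_LBr$. If $c_L\le1/(8C_L)$, this map is a contraction of the ball of radius $r$. Its fixed point gives the control.
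\end{proof}

Finally, we quote the linear upper bound, \cite[Theorem 1.1 a)]{Ng26} (see also \cite[Theorem 1.9]{NX26}). It is used only for the first term of the minimum in \eqref{upper} and in Remark~\ref{rem-large}.

\begin{proposition}\label{pro-lin}
Let $L\notin\cN$. There exist $C,c>0$, depending only on $L$, such that for $0<T\le1$ every $y_0\in L^2(0,L)$ is steered to $0$ in time $T$, for the linearized system, by a control of $L^2$-norm at most $Ce^{c/T^{1/2}}\|y_0\|$.
\end{proposition}

\section{The upper bound - Proof of Assertion a) of Theorem~\ref{thm-NL}}\label{sect-upper}

The main part of the proof is the following result, which holds for every length.

\begin{proposition}\label{pro-upper}
Let $L>0$, and let $\cU\subset\Omega$ be weakly compact in $L^2(0,L)$. There exists $T_0>0$ such that, for $0<T<T_0$ and $y_0,y_T\in\cU$, some control $u$ with $\|u\|_{L^2(0,T)}\le34L^{3/2}/T$ steers \eqref{sys-NL} from $y_0$ to $y_T$ in time $T$.
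\end{proposition}

Throughout this section, we put
$$
K=(2L/T)^{1/2}.
$$
The time $T$ is small, $o(1)$ refers to $T\to0$, and $C$ depends only on $L$ and $\cU$.

\subsection{A large steady state}

\begin{lemma}\label{lem-Q}
For large $K$, there is a smooth time-independent solution $Q$ of \eqref{eq-q} such that $\cR Q=Q$, $Q(0)=0$, and
$$
0<Q\le K^2\ \mbox{ in } (0,L),\qquad|Q'|\le A:=Q'(0)=(2+o(1))K^3.
$$
The function $\Psi=\psi_Q$ is positive on $(0,L]$. On this interval, $\Psi$ and $R=\Psi'/\Psi$ satisfy
\begin{equation}\label{QR}
R'+R^2=Q-1/4,\qquad2QR-Q'=A,\qquad R\ge K/3,
\end{equation}
\begin{equation}\label{Psi}
x/2\le\Psi\le xe^{Kx},\qquad1/2\le\Psi'\le e^{Kx}.
\end{equation}
\end{lemma}

\begin{proof}
For $\beta>K^2$, set $\gamma=K^2+\beta-1/2$ and $\Pi(s)=2(K^2-s)(\beta-s)(s+\gamma)$. The integral $\int_0^{K^2}\Pi^{-1/2}\,ds$ is continuous in $\beta$, tends to $+\infty$ as $\beta\downarrow K^2$, and is at most $(2/(\beta-K^2))^{1/2}$. It therefore equals $L/2$ for some $\beta\in(K^2,K^2+8/L^2]$. For this $\beta$,
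$$
\Pi(s)=2s^3-s^2-\rho s+A^2\quad\mbox{ with }\rho=(6+o(1))K^4\mbox{ and }A=(2+o(1))K^3.
$$
Let $Q$ solve $Q''=\Pi'(Q)/2$ with $Q(L/2)=K^2$ and $Q'(L/2)=0$. Then $Q'^2=\Pi(Q)$ and $\cR Q=Q$. By the choice of $\beta$, $Q$ increases from $0$ to $K^2$ on $[0,L/2]$, and $Q'(0)=A$. Differentiating the equation gives $Q'''=6QQ'-Q'$. Moreover,
$$
A^2-Q'^2=Q(\rho+Q-2Q^2)\quad\mbox{ and }\quad\rho+Q-2Q^2\ge(4+o(1))K^4.
$$
Hence $|Q'|\le A$, and the function
$$
R:=\frac{A+Q'}{2Q}=\frac{\rho+Q-2Q^2}{2(A-Q')}
$$
is smooth on $(0,L]$ and at least $(1/2+o(1))K$. We compute
$$
R'+R^2=\frac{2QQ''+A^2-Q'^2}{4Q^2}=Q-\frac14.
$$
Since $R=1/x+O(1)$ near $0$, the exponential of a primitive of $R$ is a multiple of $\Psi$. Thus $\Psi>0$ on $(0,L]$ and $R=\Psi'/\Psi$, which proves \eqref{QR}. The upper bounds in \eqref{Psi} follow from $\Psi''\le K^2\Psi$. The lower bounds follow from $\Psi''\ge-\Psi/4\ge-3\Psi'/(4K)$.
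\end{proof}

\subsection{A dissipation identity}

From now on in this section, $Q$ is given by Lemma~\ref{lem-Q} unless stated otherwise. Let $p$ solve \eqref{sys-p} with $v=0$ and $f=0$. If $\sigma=1$, assume that $\lambda_1(Q+p_0)>1/4$. Then $\psi(t,\cdot)=\psi_{Q+p(t,\cdot)}$ is positive on $(0,L]$ by Lemma~\ref{lem-inv}. Define
$$
w=\frac{\psi_x}{\psi}-R\quad\mbox{ if }\sigma=1,\qquad\qquad w=\frac1{\Psi^2}\int_0^x\Psi^2p\quad\mbox{ if }\sigma=0.
$$
In both cases,
\begin{equation}\label{miura}
p=w_x+2Rw+\sigma w^2\quad\mbox{ and }\quad w(\cdot,0)=0.
\end{equation}
If $p$ is smooth, then so is $w$ on $[0,T]\times[0,L]$, because $\Psi/x$ and $\psi/x$ are smooth and positive.

\begin{lemma}\label{lem-id}
If $p$ is smooth, then, for $\sigma=0$ and for $\sigma=1$,
\begin{gather}
\frac{d}{dt}\int_0^L\Psi^2w^2+2A\int_0^L\Psi^2w^2=-3\int_0^L(\Psi^2)'p^2,\label{id1}\\
\frac{d}{dt}\int_0^L\big(p^2+2Qw^2\big)=-p_x(t,0)^2.\label{id2}
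\end{gather}
\end{lemma}

\begin{proof}
Set $\mu=2Rp+2Qw+2\sigma pw-p_x$, which is smooth since $p(\cdot,0)=0$. We first check that
\begin{equation}\label{w-t}
w_t=\mu_x.
\end{equation}
If $\sigma=1$, put $q=Q+p$. By \eqref{QR}, $\mu=2q\psi_x/\psi-q_x-A$, so \eqref{w-t} follows from \eqref{psi-t}. If $\sigma=0$, then \eqref{QR} and \eqref{miura} give $\mu_x=2(R'+Q)p+2Rp_x-2Aw-p_{xx}$. Using them once more, we get
$$
(\partial_x+2R)\mu_x=6Q'p+(6Q-1)p_x-p_{xxx}=p_t=(\partial_x+2R)w_t.
$$
Thus $\Psi^2(w_t-\mu_x)$ does not depend on $x$. It vanishes at $x=0$, and \eqref{w-t} follows.

Set $Z=2w\mu+p^2-2\sigma pw^2-2Qw^2$. By \eqref{miura},
$$
Z=3p^2+2Qw^2-2(pw)_x.
$$
Differentiating the definition of $Z$, on the other hand, gives
$$
Z_x=2w\mu_x+4Rpw_x+2p_x(p-w_x-\sigma w^2)-2Q'w^2=(w^2)_t+4R(pw)_x-2Q'w^2.
$$
Note that $Z(t,L)=0$, since $Q$, $p$, and $p_x$ vanish at $x=L$. For a smooth function $\phi(x)$ with $\phi(0)=0$, we obtain
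$$
\frac{d}{dt}\int_0^L\phi w^2=-3\int_0^L\phi'p^2-2\int_0^L(\phi'Q-\phi Q')w^2+2\int_0^L(\phi'-2R\phi)(pw)_x.
$$
The last integral vanishes whenever $\phi'-2R\phi$ is constant. For $\phi=\Psi^2$, we have $\phi'-2R\phi=0$ and $\phi'Q-\phi Q'=A\phi$, which gives \eqref{id1}. For $\phi=Q$, we have $\phi'-2R\phi=-A$, so $\frac{d}{dt}\int Qw^2=-3\int Q'p^2$. Multiplying \eqref{sys-p} by $2p$ gives $\frac{d}{dt}\int p^2=-p_x(t,0)^2+6\int Q'p^2$, and \eqref{id2} follows.
\end{proof}

Let $S(t)$ be the semigroup associated with \eqref{sys-p} for $\sigma=0$, $v=0$, and $f=0$.

\begin{lemma}\label{lem-decay}
For small $T$, depending only on $L$ and $\cU$, the following holds with $v=0$ and $f=0$.
\begin{itemize}
\item[i)] If $\sigma=1$ and $-6(Q+p_0)\in\cU$, then $\|p(t_*,\cdot)\|\le e^{-KL/15}$ for some $t_*\in(0,T/3]$.
\item[ii)] If $\sigma=0$, then
$$
\sup_t\|p(t,\cdot)\|^2+\|p_x(\cdot,0)\|^2_{L^2(0,T)}\le12\|p_0\|^2\quad\mbox{ and }\quad\|p\|_{X_T}\le CK^{3/2}\|p_0\|.
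$$
Moreover, the operator norm of $S(t)$ is at most $1/2$ for $T/3\le t\le T$.
\end{itemize}
\end{lemma}

\begin{proof}
Write $w_0=w(0,\cdot)$. By \eqref{Psi}, $3(\Psi^2)'\ge x$. Hence \eqref{id1} gives
$$
\int_0^Te^{2At}\int_0^Lxp^2\,dx\,dt\le\|\Psi w_0\|^2.
$$
Both sides are continuous in $p_0$, so this holds without assuming that $p$ is smooth. We have $\|p\|^2=-2\int xpp_x\le2L^{1/2}\|x^{1/2}p\|\|p_x\|$ and $AT=(4+o(1))KL$. Therefore
\begin{equation}\label{window}
\int_{2T/7}^{T/3}\|p(t,\cdot)\|^2\,dt\le2L^{1/2}e^{-(8/7+o(1))KL}\,\|\Psi w_0\|\,\|p\|_{X_T}.
\end{equation}

Assume that $\sigma=1$, and put $q_0=Q+p_0$. The function $x\psi_{q_0}'/\psi_{q_0}$ is bounded on $(0,L]$. The bound is uniform for $-6q_0\in\cU$, by the weak compactness of $\cU$ and the continuity property of $q\mapsto\psi_q$ stated before Lemma~\ref{lem-inv}. Since $\Psi w_0=\Psi\psi_{q_0}'/\psi_{q_0}-\Psi'$, \eqref{Psi} yields $\|\Psi w_0\|\le Ce^{KL}$. By \eqref{energy}, $\sup_t\|p(t,\cdot)\|\le C+AT^{1/2}+\|Q\|\le CK^2$. Then \eqref{kato} gives $\|p\|_{X_T}\le CK^4$. The interval of integration in \eqref{window} has length $2L/(21K^2)$, so it contains a time $t_*$ with $\|p(t_*,\cdot)\|^2\le e^{-(1/7+o(1))KL}$. This proves i).

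Assume that $\sigma=0$. Multiplying \eqref{miura} by $w$ and using $R\ge K/3$, we get $\|w\|\le3\|p\|/(2K)$. Hence $\|p\|^2\le\int(p^2+2Qw^2)\le6\|p\|^2$. The first estimate of ii) now follows from \eqref{id2} and density, and the second from \eqref{kato}. We also have $\|\Psi w_0\|\le Ce^{KL}\|p_0\|$. As above, \eqref{window} provides $t_*\le T/3$ with $\|p(t_*,\cdot)\|\le e^{-KL/15}\|p_0\|$. The first estimate, applied from time $t_*$, gives the last assertion.
\end{proof}

\subsection{Proof of Proposition~\ref{pro-upper}}

Replacing $\cU$ by $\cU\cup\cR\,\cU$, we may assume that $\cR\,\cU=\cU$.

\medskip
\noindent{\it Step 1: Controllability near $Q$.} We claim that the assumption of Lemma~\ref{lem-fix} holds in any time $T'\in[T/3,T]$ with $B=CK^{3/2}$. Given $(p_0,p_{T'},f)$, we look for the solution in the form
$$
p(t,\cdot)=S(t)g_1+\cR S(T'-t)\cR g_2+\int_0^tS(t-s)f(s,\cdot)\,ds.
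$$
The second term is a reflected solution. By Lemma~\ref{lem-decay} ii), its control $v$ has norm at most $C\|g_2\|$. The other two terms have zero control. The conditions at times $0$ and $T'$ read
$$
g_1+\cR S(T')\cR g_2=p_0,\qquad g_2+S(T')g_1=p_{T'}-\int_0^{T'}S(T'-s)f(s,\cdot)\,ds.
$$
Since $S(T')$ has norm at most $1/2$, this system has a unique solution. It is linear in the data and satisfies $\|g_1\|+\|g_2\|\le C(\|p_0\|+\|p_{T'}\|+\|f\|_{L^1L^2})$. The claim follows from Lemma~\ref{lem-decay} ii) and Minkowski's inequality.

\medskip
\noindent{\it Step 2: Construction of the control.} Let $y^{(0)}$ and $y^{(1)}$ solve \eqref{sys-NL} with the constant control $6A=-6Q'(L)$ and with initial data $y_0$ and $\cR y_T$, respectively. By Lemma~\ref{lem-decay} i), there are $t_0,t_1\in(0,T/3]$ such that
$$
\|y^{(j)}(t_j,\cdot)+6Q\|\le6e^{-KL/15}\quad\mbox{ for } j=0,1.
$$
Put $T'=T-t_0-t_1\in[T/3,T]$, and recall that $\cR Q=Q$. By Step 1 and Lemma~\ref{lem-fix}, there is a solution of \eqref{sys-NL} going from $y^{(0)}(t_0,\cdot)$ to $\cR y^{(1)}(t_1,\cdot)$ in time $T'$, with a control $6A-6v$ such that $\|v\|_{L^2(0,T')}\le CK^{3/2}e^{-KL/15}$.

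We follow $y^{(0)}$ on $[0,t_0]$, this solution on $[t_0,T-t_1]$, and the reflected solution $y^{(1)}(T-t,L-x)$ on $[T-t_1,T]$. The resulting trajectory goes from $y_0$ to $y_T$. By \eqref{energy}, the squared norm of its control on the last interval is at most $\|y_T\|^2+36A^2t_1$. Hence its control satisfies
$$
\|u\|_{L^2(0,T)}\le6AT^{1/2}+C=\big(24\sqrt2+o(1)\big)\frac{L^{3/2}}{T}.
$$
Since $24\sqrt2<34$, the proposition is proved. \qed

\subsection{Proof of Assertion a) of Theorem~\ref{thm-NL}}\label{sect-a}

Since $L<2\pi$, the set $\cU\cup\{0\}$ is a weakly compact subset of $\Omega$. Proposition~\ref{pro-upper} gives $\cC(T,y_0)\le34L^{3/2}/T$.

For the other bound, take $Q=0$ and note that $L\notin\cN$. We check the assumption of Lemma~\ref{lem-fix} with $B=Ce^{c/T^{1/2}}$. Let $z$ be the solution of \eqref{sys-p} with $\sigma=0$, data $p_0$ and $f$, and zero control. Steer $\cR(p_T-z(T,\cdot))$ to $0$ with the control of minimal norm, which depends linearly on this datum. Then reflect this solution and add it to $z$. The sum goes from $p_0$ to $p_T$, and the required estimate follows from Proposition~\ref{pro-lin} and \eqref{lin-est}. By Lemma~\ref{lem-fix},
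\begin{equation}\label{small}
\cC(T,y_0)\le2B\|y_0\|\quad\mbox{ if }\|y_0\|\le c_LB^{-2}.
\end{equation}
If instead $y_0\in\cU$ and $\|y_0\|>c_LB^{-2}$, then
$$
\cC(T,y_0)\le\frac{34L^{3/2}}{T}\le\frac{34L^{3/2}B^2}{c_LT}\|y_0\|.
$$
In both cases, $\cC(T,y_0)\le e^{c_1/T^{1/2}}\|y_0\|$ for $c_1=3c$ and small $T$. \qed

\begin{remark}\rm\label{rem-large}
Estimate \eqref{small} holds for every $L\notin\cN$. For all these lengths, the exponential bound is therefore valid for small $T$ and $\|y_0\|\le e^{-c_1/T^{1/2}}$. This is all we prove from above on $\cC(T,y_0)$ when $L>2\pi$. In that case $0\notin\Omega$, so by Lemma~\ref{lem-inv} a trajectory ending at $0$ never enters $\Omega$, and the variable $w$ has poles.
\end{remark}

\section{The lower bounds - Proof of Assertion b) of Theorem~\ref{thm-NL} and of Theorem~\ref{thm-LN}}\label{sect-lower}

We need the following estimate, which is proved in the appendix.

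\begin{lemma}\label{lem-ODE}
There is a universal constant $C_0\ge1$ with the following property. Let $k\ge1$, let $I$ be an interval of length $1/k$, and put $\chi=k\dist(\cdot,\partial I)$. Let $q\in L^2(I)$, $|\kappa|\le k$, and $\Lambda=(k^3+\|q\|_{L^2(I)}^2)^{1/3}$. Then every solution of $\psi''=(q+\kappa^2)\psi$ on $I$ satisfies
\begin{gather}
\int_I(|q|+k^2)\big(|\chi'||\psi|^2+\chi|\psi||\psi'|\big)\le C_0\Lambda^3\int_I\chi|\psi|^2,\label{ODE1}\\
\sup_I\big(|\psi|^2+|\psi'|^2\big)\le C_0\Lambda^4\int_I\chi|\psi|^2.\label{ODE2}
\end{gather}
\end{lemma}

Set $\delta=1/(600C_0)$ and $G_\tau(x)=(\pi\tau)^{-1/2}e^{-x^2/\tau}$. Functions on $(0,L)$ are extended by $0$ in convolutions. The key result of this section involves no boundary condition.

\begin{proposition}\label{pro-lower}
Let $L>0$, $0<d<L/4$, and $M>0$. There exist $T_0,C>0$, depending only on $L$, $d$, and $M$, with the following property. Let $0<T<T_0$, and put
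$$
k=(\delta d/T)^{1/2}\quad\mbox{ and }\quad\tau=d/k.
$$
Let $q$ be a real smooth solution of \eqref{eq-q} on $[0,T]\times[0,L]$, with $q_0=q(0,\cdot)$, such that
\begin{equation}\label{hyp}
\|q_0\|<M,\qquad\sup_t\|q(t,\cdot)\|<\frac{\delta d^{3/2}}{T},\qquad\|q(T,\cdot)\|<e^{-3kL}.
\end{equation}
Then, with $m=\sup_t\|q(t,\cdot)\|+e^{2kL}\|q(T,\cdot)\|$,
\begin{equation}\label{gauss}
|(G_\tau*q_0)(x)|\le C\tau^{1/4}\|q_0\|^2+e^{-dk/2}m\quad\mbox{ for } 2d\le x\le L-2d.
\end{equation}
\end{proposition}

\begin{proof}
In this proof, $k$ is large and $C$ depends only on $L$, $d$, and $M$. We write $\alpha\lesssim\beta$ for $\alpha\le Ck^C\beta$, and we put $E=e^{dk/40}$. Let $\psi(t,x,\kappa)$ be the solution of \eqref{lax-x}--\eqref{lax-t} with $(\psi,\psi_x)(T,0)=(1,\kappa)$, and set $F=e^{-\kappa x}\psi$. Then
\begin{equation}\label{F-x}
F_{xx}+2\kappa F_x=qF.
\end{equation}

\medskip
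\noindent{\it Step 1: Growth of $F$ on two small intervals.} The second condition in \eqref{hyp} means that $\sup_t\|q(t,\cdot)\|^2<dk^4$. Hence $\int_0^T\|q\|^2\,dt\le\delta d^2k^2$. Each of $[0,d]$ and $[L-d,L]$ contains at least $dk/2$ disjoint open intervals of length $1/k$. We can thus choose such intervals $I_1\subset[0,d]$ and $I_2\subset[L-d,L]$ with
\begin{equation}\label{good}
\int_0^T\int_{I_j}q^2\le2\delta dk\quad\mbox{ for } j=1,2.
\end{equation}
Let $x_j$ be the left endpoint of $I_j$, and let $|\kappa|=k$. At time $T$, we have $F(T,0)=1$ and $F_x(T,x)=\int_0^xe^{-2\kappa(x-\xi)}(qF)(T,\xi)\,d\xi$. The third condition in \eqref{hyp} then gives
\begin{equation}\label{F-T}
|F(T,\cdot)|\le2\quad\mbox{ and }\quad|F_x(T,\cdot)|\le Ce^{2kL}\|q(T,\cdot)\|\quad\mbox{ on }[0,L].
\end{equation}

Let $\chi$ and $\Lambda(t)$ be as in Lemma~\ref{lem-ODE} for $I=I_j$, and set $N(t)=\int_{I_j}\chi|\psi|^2\,dx$. Using \eqref{lax-t} and integrating by parts the term that contains $q_x$, we find
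$$
N'=2\re\int_{I_j}\chi(4q-4\kappa^2-1)\psi_x\bar\psi+2\int_{I_j}\chi'q|\psi|^2.
$$
By \eqref{ODE1}, $|N'|\le10C_0\Lambda^3N$. By \eqref{good}, $\int_0^T\Lambda^3\,dt\le k^3T+2\delta dk=3\delta dk$. The choice of $\delta$ gives $N(t)\le E^2N(T)$ on $[0,T]$. Now $\Lambda\lesssim1$, and $e^{-1}\le|e^{\kappa(x-x_j)}|\le e$ on $I_j$. So \eqref{ODE2} and \eqref{F-T} yield
\begin{equation}\label{F-bound}
|F|+|F_x|\lesssim E\quad\mbox{ on }[0,T]\times\overline{I_j}.
\end{equation}

\medskip
\noindent{\it Step 2: A bound on $F_x$ that is linear in $m$.} We claim that, for $|\kappa|=k$,
\begin{equation}\label{Fx-bound}
|F_x(0,x_j,\kappa)|\lesssim mE^2\quad\mbox{ for } j=1,2.
\end{equation}
Put $\omega=\kappa(4\kappa^2+1)$ and $\theta(x)=e^{2\kappa(x-x_j)}$. Equation \eqref{lax-t} reads
$$
F_t=-\omega F-(4\kappa^2+1)F_x+g\quad\mbox{ with }\quad g=2q(F_x+\kappa F)-q_xF.
$$
Take $\eta\in C_c^\infty(I_j)$ with $\eta\ge0$, $\int\eta=1$, and $\|\eta\|_{C^2}\lesssim1$, and set $n(t)=\int\eta\theta F_x\,dx$. By \eqref{F-x},
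$$
n'=\omega n-(4\kappa^2+1)\int\eta\theta qF-\int(\eta\theta)'g.
$$
Integrating by parts the term that contains $q_x$ and using \eqref{F-bound}, we get $|n'-\omega n|\lesssim mE$. Moreover, $|n(T)|\lesssim m$ by \eqref{F-T}, and $|\omega|T\le5\delta dk\le dk/40$. Hence $|n(0)|\lesssim mE^2$. Finally, $(\theta F_x)_x=\theta qF$, so the oscillation of $\theta F_x(0,\cdot)$ on $I_j$ is $\lesssim mE$. This proves \eqref{Fx-bound}.

\medskip
\noindent{\it Step 3: The Green function at time $0$.} Fix $x\in[2d,L-2d]$. Let $a$ and $b$ be the solutions on $[x_1,x_2]$ of
\begin{align*}
a''+2\kappa a'&=q_0a,\qquad a(x_1)=1,\quad a'(x_1)=0,\\
b''-2\kappa b'&=q_0b,\qquad b(x_2)=1,\quad b'(x_2)=0.
\end{align*}
They are entire in $\kappa$, and
$$
a'(x)=\int_{x_1}^xe^{-2\kappa(x-\xi)}q_0a\,d\xi,\qquad b'(x)=-\int_x^{x_2}e^{-2\kappa(\xi-x)}q_0b\,d\xi.
$$
Let $\Sigma=\{\kappa;\ \re\kappa\ge0,\ |\kappa|\ge\kappa_*\}$, where $\kappa_*$ is large and depends only on $L$ and $M$. The Volterra equations for $a$ and $b$ have kernels $(1-e^{-2\kappa|x-\xi|})q_0(\xi)/(2\kappa)$. So, for $\kappa\in\Sigma$, we have $|a-1|+|b-1|\le C\|q_0\|/|\kappa|\le1/2$ on $[x_1,x_2]$. Put
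$$
H(\kappa)=\int_{x_1}^{x_2}e^{-2\kappa|x-\xi|}q_0(\xi)\,d\xi\quad\mbox{ and }\quad s(\kappa)=\|q_0\|\min\{L,1/\re\kappa\}^{1/2}.
$$
By the Cauchy--Schwarz inequality, $\int_0^Le^{-2\re\kappa|x-\xi|}|q_0|\,d\xi\le s$. Therefore $h=a'/a-b'/b$, evaluated at $x$, satisfies $|h|\le Cs$ and $|h-H|\le Cs\|q_0\|/|\kappa|$ on $\Sigma$. The solutions $e^{\kappa x}a$ and $e^{-\kappa x}b$ of \eqref{lax-x} have the constant Wronskian
$$
W=2\kappa ab+a'b-ab'=ab(2\kappa+h),
$$
and $|W|\ge|\kappa|$ on $\Sigma$ if $\kappa_*$ is large. The function
$$
D(\kappa):=\frac{2\kappa\,a(x)b(x)}{W}-1=-\frac{h}{2\kappa+h}
$$
is thus holomorphic in a neighborhood of $\Sigma$, and
\begin{equation}\label{D}
|2\kappa D|\le C\|q_0\|,\qquad|2\kappa D+H|\le\frac{Cs\|q_0\|}{|\kappa|}\quad\mbox{ on }\Sigma.
\end{equation}

Set $F^\pm=F(0,\cdot,\pm\kappa)$ and $P(\kappa)=F^+(x)F^-(x)$. The function $P$ is entire and even. We claim that
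\begin{equation}\label{P-D}
|P-1-D|\lesssim mE^3e^{-2d\re\kappa}\quad\mbox{ for }|\kappa|=k,\ \re\kappa\ge0.
\end{equation}
To see this, expand $\psi(0,\cdot,\pm\kappa)$ in the basis $e^{\kappa x}a$, $e^{-\kappa x}b$. This gives
$$
F^+=\alpha_+a+\beta_+e^{-2\kappa(x-x_1)}b,\qquad F^-=\alpha_-b+\beta_-e^{-2\kappa(x_2-x)}a,
$$
where $\beta_+=-F_x^+(x_1)/W$ and $\beta_-=F_x^-(x_2)/W$, and
$$
\alpha_+=F^+(x_1)-\beta_+b(x_1),\qquad\alpha_-=F^-(x_2)-\beta_-a(x_2).
$$
By \eqref{F-bound} and \eqref{Fx-bound}, $|\alpha_\pm|+|\beta_\pm|\lesssim E$ and $|\beta_\pm|\lesssim mE^2$. The Wronskian of $\psi(\cdot,\cdot,\kappa)$ and $\psi(\cdot,\cdot,-\kappa)$ equals $2\kappa$ at time $T$, and hence at time $0$. Thus
$$
\alpha_+\alpha_-=\frac{2\kappa}{W}+\beta_+\beta_-e^{-2\kappa(x_2-x_1)}.
$$
Multiplying the expansions of $F^+$ and $F^-$, and using $x-x_1\ge d$ and $x_2-x\ge d$, we obtain \eqref{P-D}.

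\medskip
\noindent{\it Step 4: A contour integral.} Let $\Gamma$ be the right half of the circle $|\kappa|=k$, oriented from $-ik$ to $ik$. The entire function $2\kappa(P-1)e^{\tau\kappa^2}$ is odd. Its primitives are even, so its integral over $\Gamma$ vanishes. For $\kappa\in\Gamma$ and $r=\re\kappa/k\in[0,1]$, we have
$$
|e^{\tau\kappa^2}|e^{-2d\re\kappa}=e^{dk(2r^2-2r-1)}\le e^{-dk}.
$$
It follows from \eqref{P-D} that
\begin{equation}\label{contour}
\Big|\int_\Gamma2\kappa De^{\tau\kappa^2}\,d\kappa\Big|\lesssim mE^3e^{-dk}.
\end{equation}

For large $k$, we have $\tau^{-1/2}\ge\kappa_*$. We can then deform $\Gamma$, inside $\Sigma$, into the polygonal path with vertices $-ik$, $\tau^{-1/2}-ik$, $\tau^{-1/2}+ik$, and $ik$. On the horizontal sides, $|e^{\tau\kappa^2}|\le e^{1-dk}$. By \eqref{D}, their contribution is $\lesssim\|q_0\|e^{-dk}$. On the vertical side, \eqref{D} gives $|2\kappa D+H|\le C\tau^{3/4}\|q_0\|^2$, while $\int|e^{\tau\kappa^2}|\,|d\kappa|\le C\tau^{-1/2}$. Replacing $2\kappa D$ by $-H$ on this side thus produces an error at most $C\tau^{1/4}\|q_0\|^2$. Extending the vertical side to the whole line produces an error $\lesssim\|q_0\|e^{-dk}$. By the Gaussian integral,
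$$
\int_{\tau^{-1/2}+i\mR}He^{\tau\kappa^2}\,d\kappa=i\pi\int_{x_1}^{x_2}G_\tau(x-\xi)q_0(\xi)\,d\xi.
$$
The last integral differs from $(G_\tau*q_0)(x)$ by a quantity $\lesssim\|q_0\|e^{-d^2/\tau}=\|q_0\|e^{-dk}$. Combining these estimates with \eqref{contour} and $\|q_0\|\le m$, we arrive at
$$
|(G_\tau*q_0)(x)|\le C\tau^{1/4}\|q_0\|^2+Ck^CE^3e^{-dk}m.
$$
This implies \eqref{gauss} for large $k$.
\end{proof}

The inequalities in \eqref{hyp} are strict, and both sides of \eqref{gauss} are continuous with respect to $q\in C([0,T];L^2(0,L))$. By Lemma~\ref{lem-WP}, Proposition~\ref{pro-lower} therefore applies to $q=-y/6$ for every solution $y\in X_T$ of \eqref{sys-NL} such that \eqref{hyp} holds.

\begin{proof}[Proof of Assertion b) of Theorem~\ref{thm-NL}]
Take $d=\ell/3$ and $c_0=3^{-3/2}\delta$. Then $\nu:=\|\varphi\|_{L^2(2d,L-2d)}$ is positive, and
\begin{equation}\label{c0}
\frac{\delta d^{3/2}}{T}=\frac{c_0\ell^{3/2}}{T},\qquad\frac{dk}{4}=\frac{\delta^{1/2}d^{3/2}}{4T^{1/2}}\ge\frac{c_0\ell^{3/2}}{T^{1/2}}.
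\end{equation}
Let $y$ solve \eqref{sys-NL} with $y_0=\eps\varphi$, where $0<\eps\le M$, and assume that
\begin{equation}\label{hyp-y}
\|u\|_{L^2(0,T)}\le\delta d^{3/2}/T\quad\mbox{ and }\quad\|y(T,\cdot)\|\le e^{-3kL}.
\end{equation}
By \eqref{energy}, $\sup_t\|y(t,\cdot)\|\le\eps+\|u\|_{L^2(0,T)}$. So $q=-y/6$ satisfies \eqref{hyp} for small $T$. We take the $L^2(2d,L-2d)$-norm in \eqref{gauss}. As $T\to0$, we have $G_\tau*\varphi\to\varphi$ in $L^2$ and $\tau^{1/4}M\to0$. Hence, for $T<T_0(L,M,\varphi)$,
\begin{equation}\label{final}
\frac{\nu\eps}{2L^{1/2}}\le e^{-dk/2}\big(\eps+\|u\|_{L^2(0,T)}\big)+e^{2kL}\|y(T,\cdot)\|.
\end{equation}
We also choose $T_0$ so small that $\nu e^{dk/2}/(2L^{1/2})\ge1+e^{dk/4}$.

Now let $u$ steer $\eps\varphi$ to $0$. Either $\|u\|_{L^2(0,T)}>\delta d^{3/2}/T$, or \eqref{hyp-y} holds. In the second case, \eqref{final} gives $\|u\|_{L^2(0,T)}\ge\eps e^{dk/4}$. In view of \eqref{c0}, this proves \eqref{lower}.
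\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-LN}]
By linearity, we may assume that $y_0=\varphi$ has norm $1$. We keep the notation of the previous proof, with $M=1$. Fix $T<\min\{T_0,1\}$, and let $u$ steer the linearized system from $\varphi$ to $0$ in time $T$. Let $y^\eps$ solve \eqref{sys-NL} with initial datum $\eps\varphi$ and control $\eps u$. By \eqref{energy} and \eqref{kato}, $\|y^\eps\|_{X_T}=O(\eps)$ as $\eps\to0$. Applying \eqref{lin-est} with the source $-y^\eps y^\eps_x$ gives $\|y^\eps(T,\cdot)\|=O(\eps^2)$. Thus \eqref{hyp-y}, and hence \eqref{final}, holds for $y^\eps$ and $\eps u$ when $\eps$ is small. Dividing \eqref{final} by $\eps$ and letting $\eps\to0$, we obtain $\|u\|_{L^2(0,T)}\ge e^{dk/4}$. The conclusion follows from \eqref{c0}.
\end{proof}

\begin{remark}\rm
The proof of Assertion b) also covers approximate controls. Let $L>0$, $y_0\ne0$, and $\ell=\ell(y_0)$, and let $T$ be small. If $\|u\|_{L^2(0,T)}\le c_0\ell^{3/2}/T$, then $\|y(T,\cdot)\|>e^{-3kL}$, where $k=(\delta\ell/(3T))^{1/2}$. Otherwise \eqref{final} would hold with $\eps=\|y_0\|$, whereas its right-hand side tends to $0$ with $T$.
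\end{remark}

\appendix

\section{Proof of Lemma~\ref{lem-ODE}}

In this appendix, $C$ denotes universal constants. A function $g\in W^{2,1}(0,1)$ differs from its tangent at $0$ by at most $2\|g''\|_{L^1}$ in the $C^1$-norm, and all norms on affine functions are equivalent. Hence there is $C_1\ge1$ such that
\begin{equation}\label{affine}
\|g\|_{L^\infty}+\|g'\|_{L^\infty}\le C_1\Big(\int_0^1\min\{s,1-s\}|g(s)|^2\,ds\Big)^{1/2}+C_1\|g''\|_{L^1}.
\end{equation}
Put $\eta=1/(4C_1)$. Since $\Lambda\ge k$, we can divide $I$ into an even number of intervals $J$ of the same length $h\in[\eta/(2\Lambda),\eta/\Lambda]$. On each of them,
\begin{equation}\label{small-pot}
h\int_J(|q|+k^2)\le(h\Lambda)^{3/2}+(h\Lambda)^2\le2\eta.
\end{equation}
Let $g$ be the restriction of $\psi$ to $J$, rescaled to $(0,1)$. By \eqref{small-pot}, $\|g''\|_{L^1}\le2\eta\|g\|_{L^\infty}$. The last term of \eqref{affine} can thus be absorbed, and we get
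$$
\sup_J\big(|\psi|^2+h^2|\psi'|^2\big)\le Ch^{-2}\int_J\dist(x,\partial J)|\psi|^2\,dx.
$$
Since the number of intervals is even, $\chi$ is affine and nonnegative on $J$. With $\chi_J=\sup_J\chi$, it follows that
$$
\chi\ge\chi_J\dist(\cdot,\partial J)/h\quad\mbox{ and }\quad|\chi'|=k\le\chi_J/h\quad\mbox{ on } J.
$$
Therefore
\begin{equation}\label{on-J}
\chi_J\sup_J\big(|\psi|^2+h^2|\psi'|^2\big)\le Ch^{-1}\int_J\chi|\psi|^2.
\end{equation}
Estimate \eqref{ODE2} follows from \eqref{on-J}, because $\chi_J\ge h$ and $h\le1$. Estimate \eqref{on-J} also gives
$$
|\chi'||\psi|^2+\chi|\psi||\psi'|\le Ch^{-2}\int_J\chi|\psi|^2\quad\mbox{ on } J.
$$
Multiplying by $|q|+k^2$, integrating over $J$ with the help of \eqref{small-pot}, and summing over the intervals $J$, we obtain \eqref{ODE1}. \qed

\end{document}
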